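# Nonsmooth Composite Minimax Optimization without Lipschitz Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal linear descent ascent (PLDA) methods allow a minimax objective to be nonsmooth in the minimization variable, yet their analysis requires the dual gradient to be Lipschitz continuous in that same variable. We determine what is lost when this requirement is removed. For objectives that are Lipschitz and composite in the primal variable, and concave and smooth in the dual variable alone, the optimal deterministic complexity of finding an $\epsilon$-stationary point of the value function is $\Theta(\epsilon^{-4})$. Under the one-sided Kurdyka-Łojasiewicz condition with exponent $\theta\in[1/2,1)$, it is $\Theta(\epsilon^{-4(1+2\theta)/3})$. For $\theta<1/2$, the dual solution set cannot depend on the primal variable, and the complexity is $\Theta(\epsilon^{-2})$. Thus the optimal exponent jumps from $2$ to $8/3$ at $\theta=1/2$, and even strong concavity does not give the rate $\epsilon^{-2}$.

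## 1. Introduction

Nonconvex-concave minimax problems model robust learning, where the losses are often nonsmooth. We study

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\tag{1.1}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $\mathcal Y\subseteq\mathbb R^d$ is compact and convex, and $F$ is concave in $y$.

For jointly smooth $F$, the complexity of finding an $\epsilon$-stationary point of the value function is now known to have order $\epsilon^{-3}$ [15, 18, 20]. Under strong concavity it has order $\epsilon^{-2}$. For Lipschitz, weakly convex-concave $F$, subgradient methods give $\mathcal O(\epsilon^{-6})$ [17], and $\widetilde{\mathcal O}(\epsilon^{-4})$ under strong concavity [19]. Subgradients cannot beat $\epsilon^{-4}$ even without a dual variable [13]. That lower bound does not apply to proximal linear steps, which minimize a composite function in $\mathcal O(\epsilon^{-2})$ iterations [9]. Lower bounds for proximal oracles are available for smooth finite-sum minimax problems [16].

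The work closest to ours is [1], together with its extended version [2]. There, *smoothed PLDA* treats $F(\cdot,y)=h_y\circ c_y$ in $\mathcal O(\epsilon^{-4})$ iterations, and in $\mathcal O(\epsilon^{-2\max\{2\theta,1\}})$ under a dual Kurdyka-Łojasiewicz (KŁ) condition with exponent $\theta$. Like [5, 6], these papers assume that $\nabla_yF(x,y)$ is Lipschitz in $x$ as well as in $y$. We call this *Lipschitz coupling*. It asks for regularity in precisely the variable in which $F$ is allowed to be nonsmooth, and it does not follow from the other assumptions (Example 2.4). This raises a question: **How many proximal linear and dual gradient steps are needed when $F$ is smooth in $y$ for each fixed $x$, but Lipschitz coupling is not assumed?**

Table 1 gives our answer. The exponent $4$ of [1] remains attainable and becomes optimal. The exponent $4\theta$ is unattainable for every $\theta\in[1/2,1)$.

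The upper bounds rest on two structural facts. The dual gradient is automatically $1/2$-Hölder in $x$ (Proposition 3.1), and a KŁ exponent below $1/2$ makes the dual solution set constant (Proposition 3.4). The lower bound is the main difficulty. A hard instance must have very strong coupling while remaining Lipschitz in $x$, concave and smooth in $y$, and uninformative under proximal steps of any length. We obtain it by attenuating the coupling away from a thin convex set, in a way that preserves concavity.

**Table 1:** Complexity of optimization stationarity. "SC" marks a result for the strongly concave case, where $\theta=1/2$.

| | Lipschitz coupling | $\theta<\frac12$ | $\frac12\le\theta<1$ | Concave |
|---|---|---|---|---|
| Jointly smooth $F$ [15, 18, 20] | assumed | — | $\Theta(\epsilon^{-2})$, SC | $\Theta(\epsilon^{-3})$ |
| Smoothed PLDA [1, 2] | assumed | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-4\theta})$ | $\mathcal O(\epsilon^{-4})$ |
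| Subgradient methods [17, 19] | not assumed | — | $\widetilde{\mathcal O}(\epsilon^{-4})$, SC | $\mathcal O(\epsilon^{-6})$ |
| This paper | not assumed | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-4(1+2\theta)/3})$ | $\Theta(\epsilon^{-4})$ |

## 2. Preliminaries

Write $f:=\max_{y\in\mathcal Y}F(\cdot,y)$ and $Y^*(x):=\operatorname{argmax}_{y\in\mathcal Y}F(x,y)$.

**Assumption 2.1 (Problem setup).** *Let $L,G,D,\Delta>0$. We have $\operatorname{diam}\mathcal Y\le D$, and a given $x^0\in\mathcal X$ satisfies $f(x^0)-\inf_{\mathcal X}f\le\Delta$. Put $\mathcal Y^+:=\{y:\operatorname{dist}(y,\mathcal Y)\le G/L\}$.*

*(a) **(Primal function)** For $y\in\mathcal Y$, we have $F(\cdot,y)=h_y\circ c_y$, where $h_y$ is convex and $L_h$-Lipschitz, $c_y$ has an $L_c$-Lipschitz Jacobian, and $L_hL_c\le L$. For $y\in\mathcal Y^+$, the function $F(\cdot,y)$ is $G$-Lipschitz on $\mathcal X$.*

*(b) **(Dual function)** For each fixed $x\in\mathcal X$, the function $F(x,\cdot)$ is concave on $\mathcal Y$ and has an $L$-Lipschitz gradient on $\mathcal Y^+$.*

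Relative to [1], we drop Lipschitz coupling, add the Lipschitz bound in $x$ customary for nonsmooth problems, and impose two of the bounds on a neighborhood of $\mathcal Y$. Any neighborhood suffices after enlarging $L$.

Let $\operatorname{res}(x,y):=\operatorname{dist}(0,-\nabla_yF(x,y)+\partial\iota_{\mathcal Y}(y))$, where $\iota_{\mathcal Y}$ is the indicator function.

**Assumption 2.2 (Dual KŁ property [1]).** *For some $\mu>0$ and $\theta\in(0,1]$,*
$$\operatorname{res}(x,y)\ge\mu\,(f(x)-F(x,y))^\theta\qquad\text{on }\mathcal X\times\mathcal Y.$$

Concavity implies this inequality with $\theta=1$ and $\mu=1/D$. We always take $\mu=1/D$ when $\theta=1$, so $\theta=1$ denotes the general concave case.

Following [1], with $r=2L$, define
$$F_r(x,y,z):=F(x,y)+L\|x-z\|^2,$$
$$d_r(y,z):=\min_{x\in\mathcal X}F_r(x,y,z),\qquad p_r(z):=\min_{x\in\mathcal X}\{f(x)+L\|x-z\|^2\}.$$
The two minimizers are denoted by $x_r(y,z)$ and $x_r^*(z)$. The proximal linear model is
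$$F_{x,\lambda}(u,y):=h_y\big(c_y(x)+\nabla c_y(x)^\top(u-x)\big)+\tfrac\lambda2\|u-x\|^2.$$

**Definition 2.3 (Stationarity measures and oracle).** *A point $z\in\mathcal X$ is $\epsilon$-optimization stationary ($\epsilon$-OS) if $2L\|z-x_r^*(z)\|\le\epsilon$. A pair $(x,y)$ is $\epsilon$-game stationary ($\epsilon$-GS) if $2L\|x-x_r(y,x)\|\le\epsilon$ and $\operatorname{res}(x,y)\le\epsilon$.*

*An oracle call at $(x,y,z,\lambda)\in\mathcal X\times\mathcal Y\times\mathbb R^n\times(0,\infty)$ returns $F(x,y)$, $\nabla_yF(x,y)$, $c_y(x)$, $\nabla c_y(x)$ and*
$$\operatorname*{argmin}_{u\in\mathcal X}\big\{F_{x,0}(u,y)+\tfrac\lambda2\|u-z\|^2\big\}.$$

The measure GS comes from [1], and OS is used in [2] up to normalization. An iteration of smoothed PLDA takes two calls. Algorithms know $\mathcal X$, $\mathcal Y$, $x^0$ and all the constants.

**Example 2.4.** On $\mathcal X=\mathcal Y=[-1,1]$, let
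$$F(x,y)=|x|^{3/2}(4+\arctan t)-y^2,\qquad t=y/|x|^{3/4},$$
with $F(0,y)=-y^2$. This function is $C^1$, Lipschitz and convex in $x$. Indeed, for $x\ne0$,
$$|x|^{1/2}\partial_x^2F=\tfrac34(4+\arctan t)-\tfrac{15t}{16(1+t^2)}-\tfrac{9t^3}{8(1+t^2)^2}>0.$$
Also $-3\le\partial_y^2F\le-1$. However, $\partial_yF(x,0)=|x|^{3/4}$ is not Lipschitz.

## 3. Complexity Analysis of Optimistic PLDA

We first identify the regularity that survives, then use it to build an algorithm, and finally show that the algorithm is optimal. The starting point is an application of Landau's interpolation inequality [12].

**Proposition 3.1 (Automatic Hölder coupling).** *For $x,x'\in\mathcal X$ and $y\in\mathcal Y$,*
$$\|\nabla_yF(x,y)-\nabla_yF(x',y)\|\le\omega(\|x-x'\|),\qquad \omega(t):=2\sqrt{GLt}+Lt.$$

For a center $z\in\mathcal X$, we measure progress by
$$E(x,y,z):=\underbrace{\tfrac L2\|x-x_r^*(z)\|^2}_{\text{primal error}}+\underbrace{p_r(z)-d_r(y,z)}_{\text{dual error}}.$$
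Put $R_\delta:=\delta^{1-\theta}/(\mu(1-\theta))$ if $\theta<1$, and $R_\delta:=D$ if $\theta=1$.

**Proposition 3.2 (Dual error bound and stability).** *If $E(x,y,z)\le\delta$, then $y$ is within $R_\delta$ of $\operatorname{argmax}_{\mathcal Y}d_r(\cdot,z)$. Moreover, $\sqrt{E(x,y,\cdot)}$ is $2\sqrt L$-Lipschitz.*

Our inner routine is PLDA with an extrapolated dual gradient. The extrapolation comes from [6, 10], where the coupling is Lipschitz. We handle the Hölder term as a Lipschitz term plus a controlled error, an idea used in [14].

> **Algorithm 1:** $\mathrm{Inner}(x^0,y^0,z,\delta)$
>
> Set $m=m(\delta):=\big\lceil320\big(1+[LR_\delta^2+(LG^2R_\delta^4)^{1/3}]/\delta\big)\big\rceil$, $\lambda:=Lm/64$ and $\alpha:=8R_\delta^2/(m\delta)$.
>
> Write $g^k:=\nabla_yF(x^k,y^k)$ and $g^{-1}:=g^0$. For $k=0,\dots,m-1$, compute
> $$y^{k+1}:=\operatorname{proj}_{\mathcal Y}\big(y^k+\alpha(2g^k-g^{k-1})\big),$$
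> $$x^{k+1}:=\operatorname*{argmin}_{x\in\mathcal X}\big\{F_{x^k,\lambda}(x,y^{k+1})+L\|x-z\|^2\big\}.$$
> Return $(\bar x,\bar y):=\frac1m\sum_{k=1}^m(x^k,y^k)$.

**Proposition 3.3 (Contraction property).** *If $E(x^0,y^0,z)\le\delta$, then $E(\bar x,\bar y,z)\le\delta/4$.*

The outer loop moves the center by a fixed distance, so that each call to Algorithm 1 starts with a known error bound.

> **Algorithm 2: Optimistic PLDA**
>
> 1. Set $\eta:=\epsilon/(16L)$, $\delta:=16L\eta^2$ and $x:=z:=x^0$. Obtain $y$ by one projected gradient ascent step on $F(x^0,\cdot)$, with step size $1/L$, from any point of $\mathcal Y$.
> 2. Let $J\ge0$ be the least integer with $4^J\delta\ge LD^2/2+G^2/L$. For $j=J,\dots,0$, set $(x,y):=\mathrm{Inner}(x,y,z,4^j\delta)$.
> 3. While $\|x-z\|>5\eta$, set $z:=z+\eta\frac{x-z}{\|x-z\|}$ and then $(x,y):=\mathrm{Inner}(x,y,z,\delta)$.
> 4. Return $z$.

Below exponent $1/2$, the inner loop is unnecessary for the following reason.

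**Proposition 3.4 (Rigidity of the dual solution set).** *If Assumption 2.2 holds with $\theta<1/2$, then $Y^*(x)$ is the same set for every $x\in\mathcal X$.*

In this regime $f=F(\cdot,y^*)$ for a single $y^*$. The proof uses weak convexity in $x$ and no continuity of $\nabla_yF$ in $x$.

To state the main results, define
$$D_\epsilon:=\frac{(\epsilon^2/L)^{1-\theta}}{\mu},\qquad Q(\epsilon):=\frac{L\Delta}{\epsilon^2}\left(\frac{GL^2D_\epsilon^2}{\epsilon^3}\right)^{2/3}=\Theta\big(\epsilon^{-4(1+2\theta)/3}\big).$$
Both theorems fix $L,G,D,\Delta,\mu,\theta$ and take $\epsilon$ sufficiently small in terms of them. No constant depends on the dimensions.

**Theorem 3.5 (Upper bounds).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) If $\theta\in[1/2,1]$, Algorithm 2 finds an $\epsilon$-OS point in $\mathcal O(\epsilon^{-4(1+2\theta)/3})$ calls. If $LD_\epsilon\le G$, it uses at most $C_\theta Q(\epsilon)$ calls, where $C_\theta$ depends only on $\theta$. With a final refinement, it finds an $\epsilon$-GS pair with the same order in $\epsilon$.*

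*(b) If $\theta\in(0,1/2)$, alternating proximal linear and projected gradient steps with constant step sizes find both kinds of point in $\mathcal O(\epsilon^{-2})$ calls.*

**Theorem 3.6 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Consider any deterministic algorithm that finds an $\epsilon$-OS point for all instances, in all dimensions, satisfying Assumptions 2.1 and 2.2.*

*(a) Let $\theta\in[1/2,1]$, and suppose $\mu^2\le cL$ if $\theta=1/2$. The algorithm needs $\Omega(\epsilon^{-4(1+2\theta)/3})$ calls on some instance. If $L\Delta\le G^2$ and $LD_\epsilon\le G$, it needs at least $cQ(\epsilon)$ calls.*

*(b) If $\theta\in(0,1/2)$, it needs $\Omega(\epsilon^{-2})$ calls on some instance.*

**Remark 3.7.** (i) At $\theta=1/2$, the hard instances are strongly concave with modulus of order $\mu^2$. The restriction $\mu^2\le cL$ asks only that their condition number exceed an absolute constant. (ii) Part (a) also holds if the oracle returns exact proximal points of $F(\cdot,y)$ with $\lambda>L$. The obstruction is therefore not the linearization of $c_y$. (iii) Part (b) is a direct consequence of [7].

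## 4. Conclusion and Future Directions

Without Lipschitz coupling, the optimal exponent for composite nonconvex-concave problems is $2$ when $\theta<1/2$. It jumps to $8/3$ at $\theta=1/2$ and then grows linearly to $4$. Our lower bounds concern deterministic algorithms and optimization stationarity. Game stationarity is strictly easier in the smooth concave case [20], and its optimal rate here remains open. It would also be useful to know whether the upper bounds hold when Assumption 2.1 is imposed only on $\mathcal Y$.

## Appendix A. Organization and Useful Technical Facts

Appendix B proves Propositions 3.1, 3.2 and 3.4. Appendix C proves Proposition 3.3. Appendices D and E prove Theorems 3.5 and 3.6.

**Fact A.1 ([9]; see also [1, Appendix A.2]).** Under Assumption 2.1(a), we have $|F_{x,0}(u,y)-F(u,y)|\le\frac L2\|u-x\|^2$. The functions $F(\cdot,y)$ and $f$ are $L$-weakly convex. The maps $x_r(y,\cdot)$ and $x_r^*$ are $2$-Lipschitz, and
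$$\nabla_zd_r(y,z)=2L(z-x_r(y,z)),\qquad\nabla p_r(z)=2L(z-x_r^*(z)).$$

**Fact A.2 ([4, Theorem 5]).** Let $\phi$ be a proper closed convex function attaining its minimum value $0$. Suppose $\operatorname{dist}(0,\partial\phi)\ge\mu\phi^\theta$ on its domain, with $\theta<1$. Then
$$\operatorname{dist}(y,\operatorname{argmin}\phi)\le\frac{\phi(y)^{1-\theta}}{\mu(1-\theta)}.$$

**Fact A.3.** For $y^+=\operatorname{proj}_{\mathcal Y}(y+\alpha\nabla_yF(x,y))$, projection optimality gives $\operatorname{res}(x,y^+)\le(\alpha^{-1}+L)\|y^+-y\|$. If $\alpha=1/L$, then by [3, Lemma 2.3],
$$F(x,y')-F(x,y^+)\le\tfrac L2\big(\|y'-y\|^2-\|y'-y^+\|^2\big)\qquad(y'\in\mathcal Y).$$

## Appendix B. Coupling, Dual Error Bound and Rigidity

**Proof of Proposition 3.1.** Let $t=\|x-x'\|>0$ and $\phi=F(x,\cdot)-F(x',\cdot)$. On $\mathcal Y^+$ we have $|\phi|\le Gt$, and $\nabla\phi$ is $2L$-Lipschitz. For a unit vector $e$ and $0<b\le G/L$,
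$$2Gt\ge\phi(y+be)-\phi(y-be)\ge2b\langle\nabla\phi(y),e\rangle-2Lb^2.$$
Hence $\|\nabla\phi(y)\|\le Gt/b+Lb$. Take $b=\min\{\sqrt{Gt/L},G/L\}$. ∎

**Proof of Proposition 3.2.** The first claim is trivial for $\theta=1$, so let $\theta<1$. The function $d_r(\cdot,z)$ is concave, and its maximum is $p_r(z)$ by the minimax theorem. Its defining minimum may be restricted to the compact set $\{x\in\mathcal X:\|x-z\|\le G/L\}$. By Proposition 3.1, $\nabla_yF$ is jointly continuous. Danskin's theorem therefore gives, with $\hat x=x_r(y,z)$,
$$\operatorname{dist}\big(0,\partial(-d_r(\cdot,z)+\iota_{\mathcal Y})(y)\big)=\operatorname{res}(\hat x,y).$$
As in [1, Appendix D], testing $p_r$ at $\hat x$ gives $p_r(z)-d_r(y,z)\le f(\hat x)-F(\hat x,y)$. Thus $d_r(\cdot,z)$ inherits the KŁ inequality, and Fact A.2 proves the claim.

For stability, put $\Gamma(z)=p_r(z)-d_r(y,z)$. Strong convexity gives
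$$\tfrac L2\|x_r(y,z)-x_r^*(z)\|^2\le F_r(x_r^*(z),y,z)-d_r(y,z)\le\Gamma(z).\tag{B.1}$$
By Fact A.1, $\|\nabla\Gamma\|\le2\sqrt{2L\Gamma}$, so $\sqrt\Gamma$ is $\sqrt{2L}$-Lipschitz. The same Lipschitz bound holds for $z\mapsto\sqrt{L/2}\,\|x-x_r^*(z)\|$. The function $\sqrt E$ is the Euclidean norm of this pair. ∎

**Proof of Proposition 3.4.** Fix $x,x'\in\mathcal X$. Put $b=\|x-x'\|$ and $x_i=x+\frac im(x'-x)$. Define $\delta_0=2Gb/m$ and
$$\delta_i=f(x_{i+1})-2f(x_i)+f(x_{i-1})+Lb^2/m^2\qquad(1\le i<m).$$
We claim that every $y\in Y^*(x_i)$ satisfies $f(x_{i+1})-F(x_{i+1},y)\le\delta_i$. For $i=0$, this follows from Lipschitz continuity. For $i\ge1$, weak convexity gives
$$F(x_{i+1},y)\ge2F(x_i,y)-F(x_{i-1},y)-\frac{Lb^2}{m^2}\ge2f(x_i)-f(x_{i-1})-\frac{Lb^2}{m^2}.$$
In particular $\delta_i\ge0$. Telescoping gives $\sum_i\delta_i\le(4Gb+Lb^2)/m$.

Start at any $y_0\in Y^*(x)$ and project successively onto $Y^*(x_1),\dots,Y^*(x_m)$. By Fact A.2 and Hölder's inequality,
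$$\operatorname{dist}(y_0,Y^*(x'))\le\frac{\sum_i\delta_i^{1-\theta}}{\mu(1-\theta)}\le\frac{(4Gb+Lb^2)^{1-\theta}}{\mu(1-\theta)}\,m^{2\theta-1}.$$
Letting $m\to\infty$ gives $Y^*(x)\subseteq Y^*(x')$. Now exchange $x$ and $x'$. ∎

## Appendix C. Contraction Property

**Proof of Proposition 3.3.** The parameters satisfy $\lambda\ge5L$ and $\alpha\le1/(4L)$. Suppress $z$ in $F_r$, fix $(x,y)\in\mathcal X\times\mathcal Y$, and put
$$t_k=\|x^k-x^{k-1}\|,\qquad b_k=\|y^k-y^{k-1}\|,\qquad e^k=g^k-g^{k-1}.$$
Strong convexity of the primal subproblem and Fact A.1 yield
$$F_r(x^k,y^k)-F_r(x,y^k)\le\tfrac{\lambda+L}2\big(\|x-x^{k-1}\|^2-\|x-x^k\|^2\big)-\tfrac{\lambda-L}2t_k^2.\tag{C.1}$$
Projection optimality gives
$$\begin{aligned}\langle g^k,y-y^k\rangle\le{}&\tfrac1{2\alpha}\big(\|y-y^{k-1}\|^2-\|y-y^k\|^2-b_k^2\big)+\langle e^{k-1},y^k-y^{k-1}\rangle\\&+\langle e^k,y-y^k\rangle-\langle e^{k-1},y-y^{k-1}\rangle.\end{aligned}$$
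Sum over $k$, using $e^0=0$. Apply $\langle e,w\rangle\le\alpha\|e\|^2+\|w\|^2/(4\alpha)$ to each inner product remaining on the right. By concavity,
$$\sum_{k=1}^m\big[F_r(x^k,y)-F_r(x^k,y^k)\big]\le\frac{\|y-y^0\|^2}{2\alpha}+\sum_{k=1}^m\Big(\alpha\|e^k\|^2-\frac{b_k^2}{4\alpha}\Big).\tag{C.2}$$
Proposition 3.1 gives $\|e^k\|^2\le12GLt_k+3L^2t_k^2+3L^2b_k^2$. Consequently,
$$\alpha\|e^k\|^2-\frac{b_k^2}{4\alpha}-\frac{\lambda-L}2t_k^2\le12\alpha GLt_k-\frac\lambda4t_k^2\le\frac{(12\alpha GL)^2}{\lambda}.$$
Combining (C.1), (C.2) and Jensen's inequality, we obtain
$$F_r(\bar x,y)-F_r(x,\bar y)\le\frac{\lambda\|x-x^0\|^2}m+\frac{\|y-y^0\|^2}{2\alpha m}+\frac{(12\alpha GL)^2}\lambda.\tag{C.3}$$

Choose $x=x_r(\bar y,z)$, and let $y$ be the maximizer of $d_r(\cdot,z)$ nearest to $y^0$. Since $(x_r^*(z),y)$ is a saddle point, the left side of (C.3) is at least $E^+:=E(\bar x,\bar y,z)$.

By (B.1), $\|x-x^0\|^2\le4(E^++\delta)/L$, so the first term on the right is at most $(E^++\delta)/16$. The second is at most $\delta/16$ by Proposition 3.2. The third equals $768^2LG^2R_\delta^4/(m^3\delta^2)$, which is at most $\delta/16$. Hence $E^+\le\delta/5$. ∎

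## Appendix D. Proof of Theorem 3.5

**Part (a), optimization stationarity.** After Step 1, Fact A.3 gives $f(x^0)-F(x^0,y)\le LD^2/2$. Lipschitz continuity gives $\|x^0-x_r^*(x^0)\|\le G/L$ and $d_r(y,x^0)\ge F(x^0,y)-G^2/(4L)$. Thus $E\le LD^2/2+G^2/L$, and Step 2 ends with $E\le\delta/4$.

Moving $z$ by $\eta$ increases $\sqrt E$ by at most $2\sqrt L\eta=\sqrt\delta/2$. Proposition 3.3 then restores $E\le\delta/4$. At every test in Step 3, we therefore have $\|x-x_r^*(z)\|\le3\eta$.

If the algorithm stops, then $2L\|z-x_r^*(z)\|\le16L\eta=\epsilon$. Otherwise, the unit vector $e=(x-z)/\|x-z\|$ satisfies $\langle x_r^*(z)-z,e\rangle\ge2\eta$. Testing $p_r(z+\eta e)$ at $x_r^*(z)$ gives
$$p_r(z+\eta e)\le p_r(z)-3L\eta^2.$$
There are thus at most $\Delta/(3L\eta^2)$ moves. Since $m(\cdot)$ is nonincreasing for $\theta\ge1/2$, the total cost is
$$\mathcal O\big(m(\delta)\,(1+J+L\Delta/\epsilon^2)\big).$$
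Here $\delta=\epsilon^2/(16L)$, $J=\mathcal O(\log(1/\epsilon))$, and $m(\delta)=\mathcal O(\delta^{-(4\theta-1)/3})$. This gives the stated order. If $LD_\epsilon\le G$, the last term in $m(\delta)$ dominates up to a factor depending on $\theta$, which gives $C_\theta Q(\epsilon)$.

**Part (a), game stationarity.** Keep the final $z$, and let $b=c'\epsilon^2/(GL)$ for a small absolute constant $c'$. Repeat Algorithm 1, dividing its tolerance by four each time, until $E(x,y,z)\le Lb^2/2$ is guaranteed. The costs sum geometrically to $\mathcal O(\epsilon^{-4(4\theta-1)/3})$. This is within the budget because $\theta\le1$.

Now let $\alpha=b/G$, which is at most $1/(32L)$ for small $\epsilon$. Put
$$y^+=\operatorname{proj}_{\mathcal Y}(y+\alpha\nabla_yF(x,y)),\qquad w=y^+-y,\qquad t=\|x_r(y^+,z)-x_r(y,z)\|.$$
By (B.1), $\|x-x_r(y,z)\|\le2b$. Apply smoothness in $y$ at the primal point $x_r(y^+,z)$, followed by strong convexity in $x$, Proposition 3.1 and projection optimality:
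$$\begin{aligned}\tfrac{Lb^2}2\ge d_r(y^+,z)-d_r(y,z)&\ge\tfrac L2t^2+\big(\tfrac1\alpha-\tfrac L2\big)\|w\|^2-\omega(t+2b)\|w\|\\&\ge\tfrac L2t^2+\tfrac{\|w\|^2}{2\alpha}-8Lb(t+2b)-\tfrac L{16}(t+2b)^2.\end{aligned}$$
The last step uses $\omega\|w\|\le\alpha\omega^2+\|w\|^2/(4\alpha)$. It follows that $t=\mathcal O(b)$ and $\|w\|^2=\mathcal O(\alpha Lb^2)$, with absolute constants. Facts A.3 and A.1 give $\operatorname{res}(x,y^+)=\mathcal O(\sqrt{GLb})$ and
$$2L\|x-x_r(y^+,x)\|\le2L\big(2b+t+2\|x-z\|\big)\le2\epsilon+\mathcal O(Lb).$$
For small $c'$, the pair $(x,y^+)$ is $3\epsilon$-GS. Replace $\epsilon$ by $\epsilon/3$.

**Part (b).** From any $y^{-1}\in\mathcal Y$, iterate
$$y^k=\operatorname{proj}_{\mathcal Y}\big(y^{k-1}+\tfrac1L\nabla_yF(x^k,y^{k-1})\big),\qquad x^{k+1}=\operatorname*{argmin}_{x\in\mathcal X}F_{x^k,3L}(x,y^k).$$
Let $Y^*$ be the common solution set from Proposition 3.4. Put $\rho_k=\operatorname{dist}(y^k,Y^*)$, $\gamma_k=f(x^k)-F(x^k,y^k)$ and $t_k=\|x^{k+1}-x^k\|$. Facts A.2 and A.3 give
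$$(\mu(1-\theta)\rho_k)^{1/(1-\theta)}\le\gamma_k\le\tfrac L2(\rho_{k-1}^2-\rho_k^2),\qquad\operatorname{res}(x^k,y^k)\le4L\rho_{k-1}.$$
Since $1/(1-\theta)<2$ and $\rho_k\le D$, the quantities $\rho_k$, $\gamma_k$ and $\operatorname{res}(x^k,y^k)$ decay geometrically.

Integrate Proposition 3.1 from $y^k$ to its projection on $Y^*$. Using $\omega(t)\le G+2Lt$, we get
$$f(x^{k+1})-F(x^{k+1},y^k)\le\gamma_k+G\rho_k+L\rho_k^2+Lt_k^2.$$
By Fact A.1, every $u\in\mathcal X$ satisfies
$$F(x^{k+1},y^k)+Lt_k^2\le F(u,y^k)+2L\|u-x^k\|^2.$$
Let $\hat x$ be either $x_r^*(x^k)$ or $x_r(y^k,x^k)$, and take $u=x^k+(\hat x-x^k)/8$. Weak convexity of $f$ or $F(\cdot,y^k)$, respectively, gives $F(u,y^k)\le f(x^k)-\frac L{16}\|\hat x-x^k\|^2$. Therefore
$$\tfrac L{32}\|\hat x-x^k\|^2\le f(x^k)-f(x^{k+1})+\gamma_k+G\rho_k+L\rho_k^2.$$
The squares of all the OS and GS residuals thus have a sum bounded in terms of the problem constants. Some iterate among the first $\mathcal O(\epsilon^{-2})$ satisfies both criteria. ∎

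## Appendix E. Proof of Theorem 3.6

We use the resisting rotation argument of [7]. The value function forces a front to travel through many coordinates, as in [8]. The new ingredient is the coupling (E.1). Its concavity comes from exp-concavity, a property familiar from online learning [11].

### E.1. The hard instance

Fix integers $N\ge1$ and $T\ge3$, and a real $\tau\in[1,N]$ with $\tau\sqrt N\ge\sqrt T+1$. Put $M=TN$ and $\kappa=N/\tau\ge1$. For $s\in\mathbb R^M$, use the convention $s_j=1$ for $j\le0$, and define
$$\mathcal K=\{s:1\ge s_1\ge\dots\ge s_M\ge0\},\qquad\varrho(s)=\operatorname{dist}(s,\mathcal K),\qquad q(s)=(s_{j-1}-s_j)_{j=1}^M.$$
On $\mathcal K$ we have $q\ge0$ and $\|q\|_1\le1$.

Let $I=[0,1/4]$ and $\psi(t)=\frac12(\sin(t+\frac\pi4)-\sin\frac\pi4)$. Then $\psi(0)=0$, $|\psi|\le1$ and $|\psi'|,|\psi''|\le1/2$. On $I$, we also have $\psi'\ge1/4$ and $\psi''+(\psi')^2\le0$. We apply $\psi$ to vectors coordinatewise.

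With $\varphi(\xi)=\sqrt{1+\|\xi\|^2}-1$, set
$$A(s,v)=\min_{w\in\mathcal K}\big\{\langle q(w),\psi(v)\rangle+\varphi(s-w)\big\},\qquad V(s,v)=\log\frac{e^{A(s,v)}+e^{7\varrho(s)}}2.\tag{E.1}$$
The minimizer $w$ is unique, since $\varphi$ is strictly convex.

Let $\chi(t)=t^2/2$ for $|t|\le1$, and $\chi(t)=|t|-1/2$ otherwise. Take $n=d=4M+1$ and a matrix $U=[u_1,\dots,u_M]$ with orthonormal columns. Write $s=\sqrt NU^\top x$ and $v=U^\top y/\sqrt\tau$. The instance is
$$F(x,y)=\underbrace{-\frac1N\sum_{j=1}^M\chi(s_j)}_{H(x)}+\underbrace{\tau\Big[V(s,v)-\frac12\operatorname{dist}^2(v,I^M)\Big]-\frac{\|y\|^2}{16\kappa}}_{C_y(x)},$$
with $\mathcal X=\mathbb R^n$, $\mathcal Y=\{y:\|y\|\le\sqrt\kappa/4\}$ and $x^0=0$.

**Lemma 1 (Regularity).** *Parts (a) and (b) of Assumption 2.1 hold with $L=100$ and $G=8\tau\sqrt N$. Assumption 2.2's inequality holds for every $\theta\in[1/2,1]$ with constant $1/(2\sqrt\kappa)$.*

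**Proof.** *Primal structure.* The function $A(\cdot,v)$ is convex and $1$-Lipschitz. Hence $V(\cdot,v)$ is convex and $7$-Lipschitz. The function $H$ is $\sqrt T$-Lipschitz and has a $1$-Lipschitz gradient. Thus $F(\cdot,y)$ is $G$-Lipschitz for every $y\in\mathbb R^d$. Take $c_y(x)=(Gx,H(x))$ and $h_y(\xi,t)=C_y(\xi/G)+t$. Then $L_hL_c\le\sqrt2$.

*Concavity.* Fix $s$ and $w\in\mathcal K$. Let $V_w$ be defined like $V$, using this $w$ in place of the minimizer. Let $\pi\in(0,1)$ be the relative weight of its first exponential, and write $q=q(w)$. By Cauchy–Schwarz and $\|q\|_1\le1$,
$$\begin{aligned}\nabla_v^2V_w[\zeta,\zeta]&=\pi\sum_jq_j\psi''(v_j)\zeta_j^2+\pi(1-\pi)\Big(\sum_jq_j\psi'(v_j)\zeta_j\Big)^2\\&\le\pi\sum_jq_j\big(\psi''(v_j)+\psi'(v_j)^2\big)\zeta_j^2\le\sum_{j:\,v_j\notin I}\zeta_j^2.\end{aligned}$$
Along any line, $V_w-\frac12\operatorname{dist}^2(\cdot,I^M)$ is therefore $C^1$ and piecewise $C^2$ with nonpositive second derivative. It is concave, and so is its minimum over $w$. Hence $F(x,\cdot)$ is $1/(8\kappa)$-strongly concave.

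*Smoothness.* Fix $s$ and write $\varrho=\varrho(s)$. Since $A\le1+\varrho$, the minimizer in (E.1) lies in the ball
$$\{w:1+\|s-w\|^2\le(3+\varrho)^2\}.$$
On this ball, $\varphi(s-\cdot)$ is $(3+\varrho)^{-3}$-strongly convex. If $w,w'$ are the minimizers for $v,v'$, their optimality conditions give
$$(3+\varrho)^{-3}\|w-w'\|^2\le\langle q(w)-q(w'),\psi(v')-\psi(v)\rangle.$$
Since $q$ is $2$-Lipschitz, $\|q(w)-q(w')\|\le2(3+\varrho)^3\|v-v'\|$. By Danskin's theorem, $\nabla_vA=(q_j(w)\psi'(v_j))_j$. This gradient has norm at most $1/2$ and Lipschitz constant at most $(3+\varrho)^3+1/2$.

Now $\nabla_vV=\pi\nabla_vA$, where $\pi=e^A/(e^A+e^{7\varrho})$. The weight $\pi$ is $1/8$-Lipschitz in $v$ and is at most $\min\{1,e^{1-6\varrho}\}$. Using $(3+\varrho)^3\le27e^{\varrho}$, the Lipschitz constant of $\nabla_vV$ is at most $27e+\frac12+\frac1{16}<75$, uniformly in $s$. The remaining terms of $F$ add at most $1+1/8$. Thus $\nabla_yF(x,\cdot)$ is $100$-Lipschitz on $\mathbb R^d$.

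*KŁ inequality.* Put $b=2\sqrt\kappa\operatorname{res}(x,y)$. Concavity and the diameter of $\mathcal Y$ give $f-F\le b$. Strong concavity gives $f-F\le b^2$. Hence $f-F\le b^{1/\theta}$ for $\theta\in[1/2,1]$. ∎

### E.2. The value function

The maximizing $y$ lies in the range of $U$. Hence $f(x)=H(x)+\Psi(s)$, where
$$\Psi(s)=\max_{\|v\|\le\sqrt N/(4\tau)}\ \tau\Big[V(s,v)-\frac12\operatorname{dist}^2(v,I^M)-\frac{\|v\|^2}{16\kappa}\Big]$$
is convex. Taking $v=0$ shows that $\Psi\ge0$. Define the shift $Ss=(1,s_1,\dots,s_{M-1})$, which maps $\mathcal K$ into itself.

**Lemma 2.** *For every $s$,*
$$\Psi(s)\ge\Psi(\operatorname{proj}_{\mathcal K}s)+\tau\varrho(s).\tag{E.2}$$
*For $s\in\mathcal K$, the following also hold:*

*(i) $\Psi(Ss)\le\Psi(s)$.*

*(ii) $\Psi(s)\le\min\{\tau,\sqrt N\|q(s)\|/8\}$.*

*(iii) If $s_{j-N}-s_j\ge1/2$ for some $1\le j\le M$, then $\Psi(s)\ge2^{-8}$.*

**Proof.** At $\bar s=\operatorname{proj}_{\mathcal K}s$ we have $A\le1$, so the first exponential in (E.1) has weight at most $3/4$. Convexity of log-sum-exp gives
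$$V(s,v)\ge V(\bar s,v)-\tfrac34\varrho(s)+\tfrac74\varrho(s).$$
This proves (E.2).

(i) Given a feasible $v$, let $v'=(v_2,\dots,v_M,0)$. It is feasible and incurs no larger penalties. For $w\in\mathcal K$,
$$\langle q(Sw),\psi(v)\rangle=\langle q(w),\psi(v')\rangle,\qquad\|Ss-Sw\|\le\|s-w\|.$$
Hence $A(Ss,v)\le A(s,v')$, which proves (i).

(ii) On $\mathcal K$ we have $A/2\le V\le\max\{A,0\}$. Taking $w=s$ gives $A\le\min\{1,\|q(s)\|\|v\|/2\}$.

(iii) Let $v_i=1/(4\tau)$ for $\max\{0,j-N\}<i\le j$, and $v_i=0$ otherwise. This vector is feasible and lies in $I^M$. Put $b=\psi(1/(4\tau))\in[1/(16\tau),1/8]$. Then
$$\langle q(w),\psi(v)\rangle=b(w_{j-N}-w_j)\ge b/2-\sqrt2\,b\|s-w\|.$$
For $0\le g<1$, we have $\min_\xi\{\varphi(\xi)-g\|\xi\|\}=\sqrt{1-g^2}-1\ge-g^2$. Therefore $A\ge b/2-2b^2\ge1/(64\tau)$, and $\tau V\ge2^{-7}$. The quadratic penalty in $\Psi$ is at most $2^{-8}$. ∎

By (E.2) and $\tau\sqrt N\ge\sqrt T$, projecting $s$ onto $\mathcal K$ does not increase $f$. On $\mathcal K$ we have $f\ge-T/2$. Together with (ii), this gives
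$$f(0)-\inf f\le\tau+T/2.\tag{E.3}$$

**Lemma 3 (No early stationary points).** *If some $\xi\in\partial f(x)$ has $\|\xi\|<2^{-15}$, then $s\in\mathcal K$ and $s_{M-N+1}>1/2$.*

**Proof.** For any $s'\in\mathbb R^M$, convexity of $\Psi$ gives
$$\|\xi\|\frac{\|s'-s\|}{\sqrt N}\ge\Psi(s)-\Psi(s')+\frac1N\sum_j\chi'(s_j)(s_j'-s_j).\tag{E.4}$$
If the conclusion fails, one of three cases occurs.

*Case 1: $s\notin\mathcal K$.* Take $s'=\operatorname{proj}_{\mathcal K}s$. By (E.2) and (E.4), $\|\xi\|\ge\tau\sqrt N-\sqrt T\ge1$.

*Case 2: $s\in\mathcal K$ and some $s_{j-N}-s_j\ge1/2$.* We flatten the front. Put $m=2^{12}N$ and $s'=\frac1m\sum_{i=1}^mS^is$. Then $s'\ge s$ and $\|s'-s\|^2\le\|s'-s\|_1\le m$. Every entry of $q(s')$ is at most $1/m$, so $\|q(s')\|\le m^{-1/2}$. Lemma 2 gives $\Psi(s)-\Psi(s')\ge2^{-8}-2^{-9}$. The sum in (E.4) is nonnegative, so $\|\xi\|\ge2^{-15}$.

*Case 3: $s\in\mathcal K$, all $s_{j-N}-s_j<1/2$, and $s_{M-N+1}\le1/2$.* We advance the front by taking $s'=S^Ns$. Then $\Psi(s')\le\Psi(s)$ and $\|s'-s\|^2\le\frac12\|s'-s\|_1\le N/2$. Also,
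$$\|s'\|^2-\|s\|^2=N-\sum_{j>M-N}s_j^2\ge3N/4.$$
Hence $\langle s,s'-s\rangle\ge N/8$. Since $\chi'(s_j)=s_j$, (E.4) gives $\|\xi\|\ge1/8$.

Each case contradicts the hypothesis. ∎

### E.3. Information revealed by the oracle

**Lemma 4 (One direction per call).** *Suppose the query vectors $x,y,z$ are orthogonal to $u_k,\dots,u_M$. Then the response is determined by the query and $u_1,\dots,u_k$.*

**Proof.** The vectors $s(x)$, $s(z)$ and $v=v(y)$ vanish from coordinate $k$ onward. They are determined by $u_1,\dots,u_{k-1}$, as are $F(x,y)$, $c_y(x)$ and $\nabla c_y(x)$. For the Jacobian, use $\chi'(0)=0$.

Let $P$ set coordinates $k,\dots,M$ to zero. It is nonexpansive and maps $\mathcal K$ into itself. Since $\psi(0)=0$, we have $\langle q(Pw),\psi(v)\rangle=\langle q(w),\psi(v)\rangle$. Therefore
$$V(Ps',v)\le V(s',v)\qquad\text{for every }s'\in\mathbb R^M.\tag{E.5}$$
The same observations and uniqueness show that the minimizer defining $A(s(x),v)$ satisfies $w=Pw$. Thus $q_j(w)=0$ for $j>k$, and $\nabla_yF(x,y)$ involves only $y,u_1,\dots,u_k$.

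The proximal linear point minimizes
$$C_y(u)+\langle\nabla H(x),u\rangle+\tfrac\lambda2\|u-z\|^2.$$
Its component orthogonal to the range of $U$ equals that of $z$. Its coordinates $s(u)$ solve a problem determined by $s(x),s(z),v,\lambda$. By (E.5), applying $P$ does not increase the first term. It preserves the second and decreases the third unless $s(u)=Ps(u)$. The minimizer is therefore $z$ plus a determined combination of $u_1,\dots,u_{k-1}$. ∎

The argument also covers the exact proximal map with $\lambda>1$. Zeroing $s_j(u)$ raises $H$ by at most $s_j(u)^2/(2N)$ and lowers the proximal term by $\lambda s_j(u)^2/(2N)$. This justifies Remark 3.7(ii).

### E.4. Completion of the proof

**The normalized bound.** Run a deterministic algorithm for at most $M-2N$ calls. At call $k$, choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to all query vectors so far. Answer according to Lemma 4. Afterward, choose the remaining columns orthogonal to all queries and to the output $x$. The dimension $4M+1$ allows these choices. By Lemma 4, all answers agree with the completed instance.

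We have $s_j(x)=0$ for $j>M-2N$. Put $\epsilon_0=2^{-16}$, and suppose $x$ is $\epsilon_0$-OS. For $\hat x=x_r^*(x)$, the subgradient $200(x-\hat x)\in\partial f(\hat x)$ has norm at most $\epsilon_0$. Lemma 3 gives $s_j(\hat x)>1/2$ for $M-2N<j\le M-N$. Thus $\|x-\hat x\|\ge1/2$, a contradiction. More than $(T-2)N$ calls are needed.

**Part (a).** First suppose $L\Delta\le G^2$ and $LD_\epsilon\le G$. Use the instance $\gamma F(x/a,y/a)$ on $\mathbb R^n\times a\mathcal Y$, where
$$a=\frac{100\epsilon}{\epsilon_0L},\qquad\gamma=\frac{100\epsilon^2}{\epsilon_0^2L}.$$
This scaling turns the constant $100$ into $L$ and the tolerance $\epsilon_0$ into $\epsilon$. Choose
$$\bar G=\frac{\epsilon_0G}{8\epsilon},\quad\bar\kappa=\frac{D_\epsilon^2}{4a^2},\quad N=\lfloor(\bar G\bar\kappa)^{2/3}\rfloor,\quad\tau=\frac{\bar G}{\sqrt N},\quad T=\Big\lfloor\frac\Delta\gamma\Big\rfloor.$$
For small $\epsilon$, we have $N\ge1$, $T\ge3$ and $\bar\kappa/3\le\kappa\le\bar\kappa$. The remaining requirements hold as follows.

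- We have $\kappa\ge1$. Indeed, $\bar\kappa\to\infty$ if $\theta>1/2$. If $\theta=1/2$, the condition $\mu^2\le cL$ gives $\bar\kappa\ge3$ for small $c$.
- The condition $LD_\epsilon\le G$ gives $\bar\kappa\le\bar G^2$, and hence $\tau\ge1$.
- The condition $L\Delta\le G^2$ gives $\sqrt T\le0.8\bar G$, so $\sqrt T+1\le\tau\sqrt N$ for small $\epsilon$.
- The Lipschitz constant in $x$ is at most $8\bar G\gamma/a=G$.
- Since $\tau\le\bar G=\mathcal O(\epsilon^{-1})$ and $T=\Theta(\epsilon^{-2})$, (E.3) bounds the initial gap by $\gamma T\le\Delta$.
- The dual diameter is $a\sqrt\kappa/2\le D_\epsilon/4\le D$.
- The KŁ constant is $\gamma^{1-\theta}/(2a\sqrt\kappa)\ge(\epsilon^2/L)^{1-\theta}/D_\epsilon=\mu$.

The instance is therefore admissible, and $(T-2)N\ge cQ(\epsilon)$.

For other parameter values, decrease $\Delta$ until $L\Delta\le G^2$. If $\theta=1$, also decrease $D$ until $LD\le G$. These changes only shrink the problem class. If $\theta<1$, the condition $LD_\epsilon\le G$ already holds for small $\epsilon$. The order in $\epsilon$ is unchanged.

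**Part (b).** By [7, Theorem 1 and Lemma 3], deterministic first-order methods need $\Omega(L\Delta\epsilon^{-2})$ calls to find a gradient of norm at most $2\epsilon$, even for functions with $L$-Lipschitz gradient, initial gap at most $\Delta$ and Lipschitz constant $\mathcal O(\sqrt{L\Delta})$. Decrease $\Delta$ so that the last constant is at most $G$.

For such an $f$, take $\mathcal Y=\{0\}$, $c_y=f$ and $h_y$ equal to the identity. Both assumptions hold, and our oracle reduces to a first-order oracle. Every $\epsilon$-OS point satisfies $\|\nabla f\|\le3\epsilon/2$, so the lower bound applies. ∎
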